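# The Price of Sparsity in Online Portfolio Selection with Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who keeps only a few stocks or sectors must trade whenever the leaders change. We determine what this costs in the worst case. Suppose that at most $m$ of $n$ assets may be held, that the price relatives of any one day differ by a bounded factor, and that moving a dollar between assets leaves $e^{-c}$ dollars. Earlier guarantees for such an investor grow polynomially with the horizon. We prove that, for every $m\ge2$, the minimax expected regret against the best asset is *bounded in the horizon*. For large $n$ it equals
$$\log n+\Theta\Big(\frac1m+\frac{c}{\log(2+cm)}\Big)\log n .$$
We also find the exact constant in two limits: it solves a scalar equation as $c\to0$, and the second term is asymptotic to $2c\log n/\log(cm)$ as $cm\to\infty$. Consequently, $O(\log n)$ stocks suffice to keep up with an index forever when trading is free, whereas any fixed commission makes $n^{\Omega(1)}$ stocks necessary. Finally, an investor who is never in more than $2k$ sectors can have logarithmic regret, net of costs, against shifting portfolios on $k$ sectors.

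## 1 Introduction

Many investors want a portfolio that is concentrated in a few sectors, follows the profitable sectors as they change, and spends little on commissions. These aims conflict. Buying every asset once guarantees a $1/n$ share of the best asset's wealth with no further trading. A concentrated investor has no such option, and must keep exchanging old favorites for new ones.

Das, Johnson, and Banerjee (2014) brought these three aims into online portfolio selection. Their algorithm, OLU-GS, combines a group lasso penalty with an $\ell_1$ penalty on portfolio changes. For general convex losses they state $O(\sqrt T)$ regret on the penalized objective, with a trading penalty of order $1/\sqrt T$. Such a bound neither limits the number of sectors held nor covers a fixed commission. The motivating question therefore remains: how much wealth must be given up to be both sparse and lazy?

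In this paper, we answer that question with a hard limit on holdings and a fixed proportional commission. We first show that two holdings make the regret independent of the horizon. We then prove matching upper and lower bounds on the *price of sparsity*, which is the regret in excess of the unconstrained value $\log n$. Without commissions, this price decays like $1/m$. With commissions it decays only like $1/\log m$. Thus a commission that is irrelevant to the unconstrained investor increases exponentially the number of holdings that a sparse investor needs.

The upper bounds come from two randomized algorithms. Both take polynomial time per day and need no knowledge of the horizon. We close by applying the results to index tracking and to switching sectors.

## 2 Online Portfolio Selection

There are $n\ge2$ assets, which may be stocks or sector funds. On day $t$ the price of asset $i$ is multiplied by $x_t(i)>0$, and we write $S_T(i)=\prod_{t\le T}x_t(i)$. The market is fixed in advance of the investor's random choices. It is arbitrary, except that
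$$\max_i x_t(i)\le R\min_i x_t(i)$$
for a known constant $R>1$.

The investor allocates one dollar free of charge and may trade after each day. Every dollar bought or sold incurs a commission $\gamma$, as in (Blum and Kalai 1997) up to parametrization. Thus holdings $\mathbf a\in\mathbb R_+^n$, measured in dollars, can be changed to $\mathbf a'\in\mathbb R_+^n$ if
$$\|\mathbf a'\|_1+\gamma\|\mathbf a'-\mathbf a\|_1\le\|\mathbf a\|_1. \tag{1}$$
Changes of proportion caused by price movements are free. This differs from the charge $\gamma\|\mathbf p_t-\mathbf p_{t-1}\|_1$ used to evaluate OLU-GS.

We put $c=\log\frac{1+\gamma}{1-\gamma}$ and assume $0\le c\le1$, which allows commissions up to 46%. By (1), sums and compositions of feasible trades are feasible, and holdings may be discarded. Selling value $a$ finances purchases of value $e^{-c}a$. In particular, any reallocation can retain a fraction $e^{-c}$ of the wealth. We denote by $W_T$ the wealth after day $T$ and the trade that follows it.

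## 3 Portfolio Selection with Few Holdings

### 3.1 Related Work

Universal portfolios (Cover 1991) have been extended to commissions (Blum and Kalai 1997) and to shifting comparators (Singer 1997; Zhang et al. 2026). These strategies spread wealth over all assets. Penalty methods encourage laziness and group sparsity (Das, Johnson, and Banerjee 2013; 2014). Uziel and El-Yaniv (2016) point out the weakness of a trading penalty that vanishes with $T$. Ito et al. (2018) impose a hard cardinality constraint on both investor and comparator. They charge no commission, and their regret grows polynomially with $T$.

Two lines of work are closest to ours. Lazy expert algorithms hold one asset, pay for every switch, and have regret $O(\sqrt{T\log n})$ (Kalai and Vempala 2005; Geulen, Vöcking, and Winkler 2010). This is the best published guarantee we know that respects both of our constraints. Saad and Blanchard (2022) obtain constant regret for exp-concave losses by averaging two experts sampled from exponential weights. They redraw the pair in every round, which in general costs $\Omega(cT)$ here. Asi et al. (2026) limit a different resource, the number of experts ever used, with regret $\tilde O(\sqrt T)$.

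Our first algorithm uses the sampling idea of Saad and Blanchard and a lazy coupling like that of Geulen, Vöcking, and Winkler. Several other ingredients have known origins. Our weights are those of diversity-weighted portfolios (Fernholz 2002), and no-trade bands go back at least to Davis and Norman (1990). The second algorithm resembles splitting and Russian roulette in Monte Carlo simulation (Kahn and Harris 1951). The lower bounds use large deviations in the manner of Vovk (1998), and shadow prices in the manner of Cvitanić and Karatzas (1996).

### 3.2 Problem Formulation

A randomized online strategy is *$m$-sparse* if it surely holds at most $m$ assets on every day. Its regret over all horizons is
$$\mathrm{Reg}=\sup_{T,\ \mathbf x_{1:T}}\Big\{\log\max_iS_T(i)-\mathbb E\log W_T\Big\}.$$
The *price of sparsity* is
$$\Gamma(n,m,c)=\inf_{m\text{-sparse}}\mathrm{Reg}-\log n .$$
It is nonincreasing in $m$ and nondecreasing in $c$. It is also exactly the minimax shortfall against the buy-and-hold index $M_T=\frac1n\sum_iS_T(i)$.

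**Lemma 1** *Every strategy satisfies $\mathrm{Reg}-\log n=\sup_{T,\mathbf x_{1:T}}\{\log M_T-\mathbb E\log W_T\}$.*

*Proof.* One direction follows from $\max_iS_T(i)\le nM_T$. For the other, extend a given market at random. Let $\nu(i)=S(i)/\sum_jS(j)$ be the current index weights. On each further day, draw $J=j$ with probability $(1+(R-1)\nu(j))/(n+R-1)$ and set
$$x(i)=\frac{R^{\mathbf 1\{i=J\}}}{1+(R-1)\nu(J)}.$$
The index stays constant. Also $\mathbb Ex(i)=1$ for all $i$, so $\mathbb E\log W$ cannot increase and $\nu$ is a bounded martingale. Each $j$ is drawn with probability at least $1/(n+R-1)$, and this raises $\nu(j)$ by at least $(1-1/R)\nu(j)(1-\nu(j))$. Hence the limit of $\nu$ is a vertex of the simplex. By bounded convergence, $\mathbb E\log\max_iS(i)\to\log(nM_T)$. ∎

Our algorithms take a positive prior $\pi$ and an exponent $\eta\in(0,1)$. They track the power mean
$$Z_T=\Big(\sum_i\pi_iS_T(i)^\eta\Big)^{1/\eta},\qquad \log Z_T\ge\log S_T(i)-\frac1\eta\log\frac1{\pi_i}. \tag{2}$$
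For uniform $\pi$, a guarantee $\mathbb E\log W_T\ge\log Z_T-b$ gives $\Gamma\le(1/\eta-1)\log n+b$.

## 4 Lazy Sparse Updates

A relative price movement of size $\xi$ earns a diversified portfolio a gain of order $\xi^2$ over the average log return. Reacting to it costs order $c\xi$. Small movements must therefore be left unrecorded until reacting pays for itself. It is not enough to wait for a large overall movement, because an asset of negligible weight may rise a long way in the meantime. Both algorithms handle such assets individually.

Each algorithm has $m$ slots. A slot holds at most one asset, and different slots may hold the same asset. In Algorithm 1, the vector $o$ stores the log returns that have not yet been recorded in the weights $w$.

---
**Algorithm 1** Delayed Recording

1. Input $m,\pi,\eta,h,\delta$. Set $w=\pi$ and $o=0$, and draw $I\sim w^{\otimes m}$. Slot $j$ always holds asset $I_j$, with value proportional to $e^{o(I_j)}$.
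2. After day $t$, let $y=o+\log\mathbf x_t-\mu$, where the scalar $\mu$ makes $\mathbb E_wy=0$.
3. If $\mathbb E_wy^2\ge\delta^2$, let $A$ contain all assets. Otherwise let $A=\{i:|y(i)|>h\}$.
4. Set $v=y\mathbf 1_A$, $\ o'=y-v$, $\ z=\mathbb E_we^{\eta v}$ and $w'=we^{\eta v}/z$.
5. For $m$-tuples $J$, put $Q(J)=\min(1,z^{-m})\,w^{\otimes m}(J)\,\mathbf 1\{\text{no }J_j\in A\}$. With probability $Q(I)/w^{\otimes m}(I)$, set $I'=I$ and do not trade. Otherwise draw $I'$ with probability proportional to $w'^{\otimes m}-Q$, and trade to the proportions $e^{o'(I'_j)}$.
6. Replace $(w,o,I)$ by $(w',o',I')$ and return to step 2.

---

The vectors $w$ and $o$ depend only on the market, and $|o|\le h$. Step 5 preserves $I\sim w^{\otimes m}$. When there is no trade, $o'=y$ on the assets held, so their proportions are already correct.

Algorithm 1 may liquidate the whole portfolio at once, which is wasteful for large $m$. Algorithm 2 instead replaces individual positions. It lets a winner grow by a large factor $H$ before selling it.

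---
**Algorithm 2** Trimming the Winners

1. Input $m,\pi,\eta$ and $H,\omega>1$. Write $w_t(i)=\pi_i(S_t(i)/Z_t)^\eta$. Keep reference weights $r$, initially $\pi$, and write $u(i)=(w_t(i)/r(i))^{1/\eta}$.
2. Fill the slots independently. Each of $m-1$ *ordinary* slots holds $i$ with probability $r(i)/\omega$ and is otherwise empty. Its *size* is $u(i)$, or $0$ if it is empty. The last slot, the *anchor*, holds $i$ with probability $r(i)/\|r\|_1$ and has size $u(i)/m$. Wealth is always divided in proportion to size.
3. After day $t$, let $A_+=\{u>H\}$, $A_-=\{u<1/\omega\}$ and $A=A_+\cup A_-$. Set $r'=w_t$ on $A$ and $r'=r$ elsewhere. The new laws and sizes are those of step 2 with $r'$ in place of $r$.
4. Visit the ordinary slots in turn. If a slot is empty or holds an asset of $A$, redraw it from its new law conditioned on this same event.
5. If the anchor's asset is outside $A$, keep it with probability $\min(1,\|r\|_1/\|r'\|_1)$. If it is not kept, redraw it from the new law minus the mass kept, normalized.
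6. Replace $r$ by $r'$ and return to step 3.

---

After every update $1/\omega\le u\le H$. Since $r=w_tu^{-\eta}$, this gives
$$1/H\le\|r\|_1\le\omega, \tag{3}$$
so the laws in step 2 are well defined. The updates preserve these laws, and the slots evolve independently. Between resets, $Z_tu(i)$ is proportional to $S_t(i)$, so trades occur only in steps 4 and 5. The anchor ensures that the portfolio is never empty.

## 5 Analysis

We treat two holdings, small commissions and many holdings in turn, and then combine the three cases. The first two rest on the following reduction, which is also valid for countably many assets.

**Lemma 2** *Let $D\ge\log R+2h$ and $\kappa\ge0$. Suppose that for every distribution on the assets and every function $Y$ of the asset with $\sup Y-\inf Y\le D$, independent copies $Y_1,\dots,Y_m$ satisfy*
$$\mathbb E\log\frac1m\sum_je^{Y_j}\ge\frac1\eta\log\mathbb Ee^{\eta Y}+\kappa\operatorname{Var}Y. \tag{4}$$
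*Suppose also that*
$$0\le\delta\le h/2,\qquad c\le\kappa\delta^2,\qquad me^{\eta D}(2m\delta+c)\le\kappa h^2/2. \tag{5}$$
*Then Algorithm 1 satisfies $\mathbb E\log W_T\ge\log Z_T-2h$ for every market and every $T$.*

*Proof.* Write $F(I,y)=\log\frac1m\sum_je^{y(I_j)}$. Define the recorded log wealth and the recorded benchmark by
$$V=\log W-F(I,o),\qquad\Phi=\frac1\eta\log\sum_i\pi_i\big(S(i)e^{-o(i)}\big)^\eta.$$
Both start at zero. Since $\log W\ge V-h$ and $\Phi\ge\log Z-h$, it suffices to show that $\mathbb EV-\Phi$ never decreases.

Fix a day, and let $\mathcal T$ be the event that step 5 redraws. The vector $\log S-o$ increases by $\mu+v$. By induction $w(i)\propto\pi_i(S(i)e^{-o(i)})^\eta$, and hence $\Phi'-\Phi=\mu+\eta^{-1}\log z$. Also,
$$V'-V\ge\mu+F(I,y)-F(I',o')-c\mathbf 1_{\mathcal T}.$$
The values of $y$ lie in an interval of length $D$ that contains $0$, and so do those of $v$. Applying (4) to $v$, it remains to prove
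$$\mathbb E\mathcal E+c\,\mathbb P(\mathcal T)\le\kappa\operatorname{Var}_wv,\qquad\text{where }\ \mathcal E=F(I,v)+F(I',o')-F(I,y). \tag{6}$$

If $\mathbb E_wy^2\ge\delta^2$, then $v=y$ and $o'=0$. So $\mathcal E=0$, and (6) follows from $c\le\kappa\delta^2$.

Otherwise $p=w(A)\le\delta^2/h^2\le1/4$. By Cauchy–Schwarz, $(\mathbb E_wv)^2\le p\,\mathbb E_wv^2$, and therefore $\operatorname{Var}_wv\ge ph^2/2$. The new mass $p'=w'(A)$ is at most $e^{\eta D}p$, and $1-p'=(1-p)/z$. Thus
$$\mathbb P(\mathcal T)=1-\min(1-p,1-p')^m\le me^{\eta D}p.$$
Outside $\mathcal T$ we have $\mathcal E=0$. On $\mathcal T$,
$$|\mathcal E|\le\sum_j\big(|o'(I_j)|+|o'(I'_j)|\big).$$
Given $\mathcal T$, the laws of $I$ and $I'$ are proportional to $w^{\otimes m}-Q$ and $w'^{\otimes m}-Q$. Under either law, a coordinate conditioned to lie outside $A$ has distribution $w(\cdot\mid A^c)$. Now $o'$ vanishes on $A$, and conditioning on $|y|\le h$ cannot increase the mean of $y^2$. So each of the $2m$ terms has conditional mean at most $\delta$. The left side of (6) is therefore at most $me^{\eta D}p(2m\delta+c)$, which is at most $\kappa ph^2/2$ by (5). ∎

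**(a) Two Holdings:** A second holding already removes all dependence on the horizon.

**Theorem 1** *Let $h=\max(1,\log R,2\cdot10^6c)$. For any positive prior $\pi$ on finitely or countably many assets, there is a $2$-sparse strategy such that, for all markets, all $T$ and all $i$,*
$$\log S_T(i)-\mathbb E\log W_T\le12h\log(1/\pi_i)+2h.$$

*Proof.* Take $D=3h$, $\eta=\kappa=1/(4D)$ and $\delta=h/300$. These satisfy (5) with $m=2$.

The function $s^{-2}\log\cosh s$ decreases for $s>0$, and $\log\cosh(D/2)\ge D/2-\log2\ge D/4$. Hence $\log\cosh(s/2)\ge s^2/(4D)$ for $|s|\le D$, which gives
$$\mathbb E\log\frac{e^{Y_1}+e^{Y_2}}2=\mathbb EY+\mathbb E\log\cosh\frac{Y_1-Y_2}2\ge\mathbb EY+\frac{\operatorname{Var}Y}{2D}.$$
Since $e^s\le1+s+s^2$ for $s\le1$, we also have $\eta^{-1}\log\mathbb Ee^{\eta Y}\le\mathbb EY+\eta\operatorname{Var}Y$. This proves (4). Now apply Lemma 2 and (2). ∎

**(b) Small Commissions:** The constants above are not optimized. To obtain the exact constant, let $\eta_m=\eta_m(R)$, for $m\ge2$, be the solution of
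$$\frac{R^\eta-1}\eta=m\log\Big(1+\frac{R-1}m\Big). \tag{7}$$
The two sides are the integrals over $[1,R]$ of $x^{\eta-1}$ and of $m/(m-1+x)$. So the solution is unique, lies in $(0,1)$, and is continuous in $R$.

The logarithm of the second integrand divided by the first vanishes at $x=1$. As a function of $\log x$ it is strictly concave, with derivative $1-\eta_m-x/(m-1+x)$. Because the integrals agree, it is first positive and then negative on $(1,R)$. It follows that $\eta_m(R')\ge\eta_m(R)$ for $1<R'\le R$. It also follows that the derivative is positive at $x=1$ and negative at $x=R$, that is,
$$\frac1{m-1}<\frac1{\eta_m}-1<\frac R{m-1}. \tag{8}$$

**Lemma 3** *If $X_1,\dots,X_m$ are independent copies of a finitely supported $X>0$ with $\max X\le R\min X$, then*
$$\mathbb E\log\frac1m\sum_jX_j\ge\frac1{\eta_m}\log\mathbb EX^{\eta_m}.$$

*Proof.* Write $\eta=\eta_m$. The left side equals
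$$\int_0^\infty\Big(e^{-s}-\big(\mathbb Ee^{-sX/m}\big)^m\Big)\frac{ds}s,$$
so it is concave in the law of $X$. The laws on a given finite set with a given value of $\mathbb EX^\eta$ form a polytope whose vertices have at most two atoms. It therefore suffices to treat two-point laws. By scaling, the monotonicity of $\eta_m(\cdot)$ and the monotonicity of power means, we may assume $X\in\{1,R\}$. Let $p=\mathbb P(X=R)$.

Put $b=m/(R-1)$ and $\rho=R^\eta$. With $B\sim\mathrm{Bin}(m,p)$, the two sides are
$$g(p)=\mathbb E\log(1+B/b),\qquad\ell(p)=\eta^{-1}\log(1-p+\rho p).$$
They agree at $p=0$ and at $p=1$. Let $d_k=\int_0^1ds/(b+k+s)$. Then $g'(p)=m\,\mathbb Ed_{B'}$ with $B'\sim\mathrm{Bin}(m-1,p)$, and (7) says that $(\rho-1)/\eta=md_0$. Hence
$$(1-p+\rho p)(g'-\ell')=\sum_{k=1}^m\binom mkp^k(1-p)^{m-k}\,kd_{k-1}(\rho-\rho_k), \tag{9}$$
where
$$\rho_k=\frac{md_0-(m-k)d_k}{kd_{k-1}}=\int_0^1\frac{m+b+s}{b+s}\Big(\int_0^1\frac{b+k+s}{b+k-1+t}\,dt\Big)^{-1}ds.$$
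The inner integrand decreases in $k$, because $s\ge t-1$. So $\rho_k$ increases, and the coefficients in (9) are nonnegative up to some index $k_0\ge0$ and negative afterwards. Dividing (9) by $p^{k_0}(1-p)^{m-k_0}$ thus gives a nonincreasing function of $p$. Therefore $g'-\ell'$ never changes sign from negative to positive. Since $g-\ell$ vanishes at both endpoints, it is nonnegative. ∎

**Theorem 2** *Fix $m\ge2$ and $R>1$.*

1. *For all $n$, $\ \Gamma(n,m,0)\le(1/\eta_m-1)\log n$.*
2. *For each $\eta\in(0,\eta_m)$ there is $c_0>0$ such that $\Gamma(n,m,c)\le(1/\eta-1)\log n+1$ for all $n$ and all $c\le c_0$.*
3. *For all $c$, $\ \liminf_{n\to\infty}\Gamma(n,m,c)/\log n\ge1/\eta_m-1$.*

*Proof.* Part 1 follows from Lemmas 2 and 3 with $h=\delta=\kappa=0$.

For part 2, choose $h\in(0,1/2]$ so small that $\eta'=\eta_m(e^D)$ exceeds $\eta$, where $D=\log R+2h$. Let $\Lambda(s)=\log\mathbb Ee^{sY}$. For $s\in[0,1]$, $\Lambda''(s)$ is the variance of $Y$ under a tilted law of density at least $e^{-D}$. Hence
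$$\Big(\frac{\Lambda(s)}s\Big)'=\frac1{s^2}\int_0^st\Lambda''(t)\,dt\ge\frac{e^{-D}}2\operatorname{Var}Y.$$
Lemma 3 at exponent $\eta'$ now gives (4) with $\kappa=(\eta'-\eta)e^{-D}/2$. Choosing first $\delta>0$ and then $c_0>0$ small enough ensures (5).

For part 3, fix $\eta>\eta_m$. Let all $x_t(i)$ be independent, equal to $R$ with probability $p$ and to $1$ otherwise. The expected log return is a concave symmetric function of the portfolio, so among $m$-sparse portfolios it is maximized by $m$ equal weights. Thus $\mathbb E\log W_T\le Tg(p)$, with $g$ as in Lemma 3.

Now let $\Lambda(s)=\log(1-p+pR^s)$. Comparing derivatives at $p=0$ and using (7), we can fix $p\in(0,1)$ with $\Lambda(\eta)>\eta g(p)$. Put $a=\Lambda'(\eta)$ and $\Lambda^*=\eta a-\Lambda(\eta)>0$, so that $a-g(p)>\Lambda^*/\eta$. Cramér's theorem gives
$$\mathbb P(\log S_T(i)\ge aT)=e^{-(\Lambda^*+o(1))T}.$$
Take $T=\lfloor(1-\epsilon)\log n/\Lambda^*\rfloor$. Then some asset has $\log S_T(i)\ge aT$ with probability tending to one. Since all $S_T(i)\ge1$, the average regret is at least
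$$(a-g(p)-o(1))T\ge(1-\epsilon-o(1))\eta^{-1}\log n.$$
Let $\epsilon\to0$ and $\eta\downarrow\eta_m$. ∎

**(c) Many Holdings:** Once $m$ is large compared with $1/c$, commissions determine the price of sparsity. Its leading constant then no longer depends on $R$.

**Theorem 3** *For every $R>1$ and $\epsilon>0$ there is $K$ such that, whenever $cm\ge K$,*
$$\Gamma(n,m,c)\le(2+\epsilon)\frac{c\log n}{\log(cm)}\qquad\text{if }n\ge m,$$
$$\Gamma(n,m,c)\ge(2-\epsilon)\frac{c\log n}{\log(cm)}\qquad\text{if }\log n\ge Kc^{-2}\log(cm).$$

In both proofs we fix $\sigma\in(0,1/2]$, small in terms of $\epsilon$. Asymptotic notation refers to $K\to\infty$ with $\sigma$ and $R$ fixed, uniformly in everything else. Note that $1/m=o(c)$.

*Proof of the upper bound.* Run Algorithm 2 with
$$H=(cm)^{1-\sigma},\qquad1-\eta=\frac{(2+\sigma)c}{\log H},\qquad\omega=\frac{100}\sigma.$$
Then $H/m=o(c)$ and $m/H\ge m^\sigma$. Write $W=\lambda Z_tU$, where $U$ is the total size of the slots. The scale $\lambda$ changes only when we trade. We show that its total expected logarithmic change is almost nonnegative.

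*Step 1: sizes.* Since $Z_t/Z_{t-1}$ lies between $\min_ix_t(i)$ and $\max_ix_t(i)$, we have $1/(\omega R)\le u\le HR$ even before an update. Hence $1-o(c)\le u^{1-\eta}\le e^3$. The anchor's size is at least $\iota=1/(m\omega R)$.

Before or after its update, an ordinary slot has mean size $\omega^{-1}\sum_iw_t(i)u(i)^{1-\eta}$. Let $X$ be the total size of $m-2$ or $m-1$ specified ordinary slots at any stage of an update, and let $\bar X=\mathbb EX$. Then
$$1-o(c)\le\omega\bar X/m\le e^3. \tag{10}$$
The summands of $X$ are independent and lie in $[0,HR]$. So $\operatorname{Var}X\le HR\bar X$, and the Chernoff bound gives $\mathbb P(X<\bar X/2)\le e^{-\bar X/(8HR)}$. Splitting on this event,
$$\mathbb E\frac{\bar X+\iota}{X+\iota}=1+\mathbb E\frac{(X-\bar X)^2}{(\bar X+\iota)(X+\iota)}\le1+\frac{2HR}{\bar X}+\frac{\bar X}\iota e^{-\bar X/(8HR)}=1+o(c). \tag{11}$$

*Step 2: an ordinary slot.* Fix a day, and put $\alpha=w_t(A_+)$ and $\beta=w_t(A_-)$. For a given ordinary slot, let $a$ be the size sold and $b\in\{0,1\}$ the size bought. Both are zero if the slot is not redrawn. Then
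$$\omega\,\mathbb Ea=\sum_{i\in A}w_t(i)u(i)^{1-\eta}\ge e^{(2+\sigma)c}\alpha+(1-o(c))\beta,\qquad\omega\,\mathbb Eb=\alpha+\beta.$$
Let $U'$ be the total size of all other slots, and $X$ that of the other ordinary slots. They are independent of $(a,b)$, and $X+\iota\le U'\le X+HR$.

Spread the proceeds of the sale proportionally over the other slots, and then finance the purchase proportionally from them. This multiplies $\lambda$ by
$$\frac{1+e^{-c}a/U'}{1+e^cb/U'}.$$
Using $s/(1+s)\le\log(1+s)\le s$, we get
$$\Delta\log\lambda\ge\frac{e^{-c}a}{X+2HR}-\frac{e^cb}{X+\iota}.$$
Apply independence, with Jensen's inequality for the first term and (11) for the second:
$$\mathbb E\Delta\log\lambda\ge\frac{\big(e^{(1+\sigma)c}-e^c-o(c)\big)\alpha-\big(e^c-e^{-c}+o(c)\big)\beta}{\omega\bar X}.$$
Here $e^{(1+\sigma)c}-e^c\ge\sigma c$ and $e^c-e^{-c}\le2.4c$. By (10) and $e^3<21$, the $m-1$ ordinary slots together contribute at least $c(\sigma\alpha/21-2.5\beta)$.

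*Step 3: the anchor.* By (3), it is redrawn with probability
$$\frac{\max(r(A),r'(A))}{\max(\|r\|_1,\|r'\|_1)}\le H\omega R(\alpha+\beta).$$
Buy the new position, of size at most $H/m$, by selling proportionally from all current holdings. Then sell the old position, which can only raise $\lambda$. The loss in $\log\lambda$ is at most $e^c(H/m)/(X+\iota)$, where $X$ now counts all ordinary slots. By independence and (11), its mean is $O(H^2/m^2)(\alpha+\beta)=o(c)(\alpha+\beta)$. So the whole of day $t$ contributes at least $c(\sigma\alpha_t/22-3\beta_t)$.

*Step 4: summation.* On day $t$, $\|r\|_1$ increases by at most $\alpha_t-(\omega^\eta-1)\beta_t$. It starts at $1$ and stays positive. For large $K$ we have $\omega^\eta-1\ge66/\sigma$, and hence
$$3\sum_t\beta_t\le\frac\sigma{22}\Big(1+\sum_t\alpha_t\Big).$$
Thus $\mathbb E\log(\lambda_T/\lambda_0)\ge-\sigma c/22$. Jensen's inequality gives $\mathbb E\log U_0\le\log(m/\omega)$. With (10) and (11), it also gives $\mathbb E\log U_T\ge\log(m/\omega)-o(c)$. Therefore $\mathbb E\log W_T\ge\log Z_T-\sigma c$, and
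$$\Gamma\le\frac{2+\sigma+o(1)}{1-\sigma}\cdot\frac{c\log n}{\log(cm)}+\sigma c.$$
Since $\log n\ge\log(cm)$, this is the claimed bound. ∎

*Proof of the lower bound.* We construct a market whose assets are favorable lotteries with rare prizes. The index collects the prizes, while a sparse investor can do little better than to pay to get out of each lottery.

*Step 1: the market.* Let $H$ be the least integer power of $R$ that is at least $(cm)^{1+\sigma}$. Let $L$ be the greatest integer power of $R$ that is at most $1/m$.

The market runs in rounds of many days. In each round one asset is chosen uniformly at random, and all other prices stay fixed. The chosen asset's price $P$, normalized to start at $1$, follows the martingale walk with steps $R^{\pm1}$ until it reaches $H$ or $L$. It reaches $H$ with probability
$$q=\frac{1-L}{H-L}\ge\frac{1-1/m}H.$$
It then moves monotonically, in admissible steps, from $H$ up to $e^cH$ or from $L$ down to $e^{-c}L$. The number of rounds is Poisson with mean $n\theta$, where
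$$N=\Big\lfloor\frac{\log n}{(1+2\sigma)\log(cm)}\Big\rfloor,\qquad\theta=e^cN.$$
The hypothesis on $n$ implies $n\ge m$ and $\sqrt N=o(cN)$.

*Step 2: the investor.* Consider one round, starting just before its first price move. Normalize the wealth to $1$, let $f$ be the fraction in the chosen asset, and let $W$ be the wealth at the end of the round. During the round, let $s$ be the number of units of this asset held, and $b$ the value of everything else.

By (1), every trade satisfies $(1+\gamma\xi)\Delta b+(1+\gamma\xi')P\Delta s\le0$ for all $\xi,\xi'\in[-1,1]$. So no trade increases $b+\tilde Ps$, for any shadow price $\tilde P\in[e^{-c}P,e^cP]$. Let $\tau$ be the time at which the walk stops.

If $f=0$, take $\tilde P=e^cP$. Up to $\tau$, the process $b+\tilde Ps$ is a nonnegative supermartingale starting at $1$. Its value at $\tau$ bounds $W$: during a final rise the constant shadow price $e^cH$ remains valid, and during a final fall wealth cannot increase. So $\mathbb E\log W\le0$.

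If $f>0$, take
$$\zeta=1-(1-e^{-2c})P/H,\qquad\tilde P=e^{-c}P/\zeta.$$
This shadow price is valid up to $\tau$, since $e^{-2c}\le\zeta\le1$. The quantity $\zeta(b+\tilde Ps)=\zeta b+e^{-c}Ps$ is affine in $P$, so it is a nonnegative supermartingale.

At the upper barrier $\tilde P=e^cH$. At the lower barrier $\zeta\ge(1+e^{-2c})/2\ge e^{-c}$, so $\tilde P\in[e^{-c}L,L]$. In both cases $\tilde P_\tau$ remains valid for the rest of the round and is at least the final price. Consequently,
$$\mathbb E[\zeta_\tau W]\le\zeta_0(1-f)+e^{-c}f.$$
Let $\psi(\zeta)=\zeta-1-\log\zeta$. By convexity, $\psi(\zeta_\tau)\le(P_\tau/H)\psi(e^{-2c})\le2c^2P_\tau/H$. We also have $\log W\le\zeta_\tau W-1-\log\zeta_\tau$, together with $\mathbb E\zeta_\tau=\zeta_0$ and $\mathbb EP_\tau=1$. Hence
$$\mathbb E\log W\le-(\zeta_0-e^{-c})f+2c^2/H.$$

Now average over the chosen asset. The fractions $f$ sum to one, and at most $m$ of them are positive. Moreover $1-\zeta_0\le2c/H=o(c)$ and $c^2m/H=o(c)$. So each round has conditional expected log return at most $-(1-e^{-c}-o(c))/n$. Summing over the rounds,
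$$\mathbb E\log W_T\le N-\theta+o(cN). \tag{12}$$

*Step 3: the index.* The final prices are independent, and each asset is chosen a Poisson$(\theta)$ number of times. Call an asset *good* if it is chosen exactly $N$ times and reaches $H$ every time. This has probability $\phi=e^{-\theta}(\theta q)^N/N!$. From $N!\le e\sqrt N(N/e)^N$ we obtain
$$\log\phi\ge N-\theta+cN-N\log H-o(cN).$$
In particular $\log(1/\phi)\le(1+\sigma+o(1))N\log(cm)$, so $n\phi\ge n^{\sigma/3}$. Except with probability $e^{-n^{\sigma/3}/8}$, there are at least $n\phi/2$ good assets, and then
$$\log M_T\ge\log\big(\tfrac12\phi\,(e^cH)^N\big)\ge N-\theta+2cN-o(cN). \tag{13}$$
The right side of (13) is $O(\log n)$ in absolute value. Since $M_T\ge S_T(1)/n$, the negative part of $\log M_T$ has $L^2$ norm $O(\log n+\theta\log m)=O(\log^2n)$. By Cauchy–Schwarz the exceptional event costs only $o(1)$, so (13) also holds for $\mathbb E\log M_T$.

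Subtracting (12), the average shortfall against the index is at least $(2-o(1))cN$. Lemma 1 completes the proof. ∎

**(d) All Regimes:** The three theorems determine the order of the price of sparsity for every number of holdings and every commission.

**Theorem 4** *For each $R>1$ there is $C$ such that, for all $m\ge2$ and $c\in[0,1]$,*
$$\frac1C\Big(\frac1m+\frac c{\log(2+cm)}\Big)\le\frac{\Gamma(n,m,c)}{\log n}\le C\Big(\frac1m+\frac c{\log(2+cm)}\Big).$$
*The upper bound holds for all $n\ge m$, and the lower bound for all $n\ge n_0(m,c,R)$.*

*Proof.* Take $K\ge3$ from Theorem 3 with $\epsilon=1$. If $cm\ge K$, that theorem gives both bounds, because then $1/m=O(c/\log(2+cm))$.

If $cm<K$, the bracket is of order $1/m$. The lower bound then follows from Theorem 2 and (8). For the upper bound, use Theorem 1 if $m<K$. If $m\ge K$, increase $c$ to $K/m$ and use Theorem 3. ∎

## 6 Applications

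### 6.1 Wealth and Sparsity

How many stocks are needed to stay within a constant of an index in expected log wealth, at all horizons?

**Corollary 1** *Fix $R$, and let $2\le m=m(n)\le n$ with $n\to\infty$. If $c=0$, then $m\ge1+\log n$ guarantees $\Gamma\le R$. If $c>0$ is fixed, then $\Gamma$ stays bounded if and only if $m\ge n^{\Omega(1)}$.*

*Proof.* The first claim follows from Theorem 2 and (8). For $c>0$, sufficiency is the upper bound of Theorem 3. For necessity, suppose that $\log n/\log m\to\infty$ along a subsequence. Increase $m$ to at least $K/c$, which cannot increase $\Gamma$, and apply the lower bound of Theorem 3. ∎

The upper bounds extend to any buy-and-hold index with positive initial weights $\nu$. Indeed, the prior $\pi_i\propto\nu_i^\eta$ gives $Z_T\ge n^{1-1/\eta}\sum_i\nu_iS_T(i)$.

### 6.2 Switching Sectors

Now let $n$ stocks be partitioned into sectors, as in (Das, Johnson, and Banerjee 2014). A *$(k,d,s)$-rotation* divides time into at most $s$ intervals. In each interval it uses a constant rebalanced portfolio of at most $d\le n$ stocks from at most $k$ sectors. After every day it trades to the largest multiple of its next portfolio that (1) allows.

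**Corollary 2** *For every $k$ there is a strategy that never holds stocks from more than $2k$ sectors and has the following property. For all markets and all $T,d,s$, the wealth $W_T^*$ of the best $(k,d,s)$-rotation in hindsight satisfies*
$$\log W_T^*-\mathbb E\log W_T=O\big((1+\log R)\,sd\log(nT)\big).$$

*Proof.* Regard each rotation on at most $k$ sectors with rational weights as a fund, continuing its last interval forever. There are countably many funds. Their daily net returns lie in $[e^{-c}\min_ix_t(i),\max_ix_t(i)]$, so they form a market with ratio at most $eR$.

Holding two funds and copying their trades is feasible and involves at most $2k$ sectors. A change of funds retains a fraction $e^{-c}$ of the wealth, which is all that Lemma 2 requires. So Theorem 1 applies. Choose the prior from a prefix-free code that lists the switching times, the stocks and integer weights, using $O(\log(1+j))$ bits for a positive integer $j$.

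Given a comparator, replace each of its portfolios $\mathbf p$ by $\mathbf p'\propto\lceil8dT\mathbf p\rceil$. The resulting fund has the same supports and satisfies $\log(1/\pi)=O(sd\log(nT))$. Moreover $\mathbf p'=(1-\epsilon)\mathbf p+\epsilon\mathbf p''$ for some portfolio $\mathbf p''$, where $\epsilon=1/(8T+1)$.

Suppose that the comparator turns the holdings $\mathbf p_t$ into $g\,\mathbf p_{t+1}$ in one day. Starting from $\mathbf p'_t$, the fund can discard its excess and reach $(1-\epsilon)g\,\mathbf p_{t+1}$. It can then sell a fraction $e^c\epsilon$ of this to buy $\mathbf p''_{t+1}$, obtaining at least $(1-\epsilon)(1-e^c\epsilon)g\,\mathbf p'_{t+1}$. Its final wealth is therefore at least $(1-4\epsilon)^TW_T^*\ge W_T^*/2$. ∎

This strategy uses an infinite family of funds, and we make no claim about its running time.

### 6.3 Effect of the Assumptions

**(a) Randomization:** Against a deterministic strategy with $m<n$, give price relative $R$ to the assets it omits and $1$ to the others. Then $W_T\le1$, while some asset has $S_T(i)\ge R^{(1-m/n)T}$. So no deterministic rule, whatever its regularizer, can leave a sector empty every day and have sublinear regret.

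**(b) A Second Holding:** If $m=1$, take two assets with independent price relatives uniform on $\{1,R\}$. The investor's expected log wealth is at most $\frac T2\log R$. That of the better asset exceeds this by $\Omega(\sqrt T\log R)$.

**(c) Bounded Ratios:** By (7), $\eta_m(R)\to0$ as $R\to\infty$. Theorem 2 then shows that the constant in Theorem 4 must depend on $R$.

## 7 Conclusion

Sparsity and commissions together cost an online investor only a bounded amount of expected log wealth, provided that two holdings are allowed. We determined the order of this amount for every number of holdings, and its exact constant for small commissions and for many holdings. The same method gives logarithmic regret against shifting sector portfolios under a hard limit on sectors. The exact constant when $cm$ is of order one remains open, as does an efficient implementation of the sector strategy.
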